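# Fair Inputs and Few Inputs: The Vanishing Price of Equal Privacy in Data Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rastegarpanah, Crovella and Gummadi showed that an optimal classifier generally cannot combine fair privacy, need-to-know and fair accuracy. They asked how much optimality must be given up to obtain all three. We study this question when privacy is measured by the number of disclosed features and the loss by the fraction of changed labels. For $d$ binary features, the worst-case loss is $\Theta(1/d)$.

Our main result concerns rules that also disclose little. Suppose that attributes are independent and that, however they are bundled into features, *most* individuals can be classified from a vanishing fraction of the features. We prove that *every* individual can then be classified from a minimal set of one common size $o(d)$, at vanishing loss. If no attribute value is rare, this happens exactly for noise-stable tasks, while adaptive questioning succeeds only for tasks that essentially depend on boundedly many attributes. For linear classifiers we give an efficient rule that uses $O(d^{3/4})$ features per individual.

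## 1 Introduction

Data protection law asks decision systems to use no more personal data than a decision requires. What a decision requires, however, varies from person to person. A system that minimizes data may therefore place most of the privacy burden on a few people.

Consider a lender who publishes a rule and lets each applicant submit verifiable records until the outcome is settled. Alice has a clear case and submits a handful of records. Bob is close to the boundary and must submit nearly all of his. The lender could demand as many records from Alice as from Bob, but most of hers would then be unnecessary.

Rastegarpanah, Crovella and Gummadi [1] formalized this tension through three properties. *Fair privacy* asks that everyone bear the same privacy cost, *need-to-know* that nothing disclosed be superfluous, and *fair accuracy* that everyone's disclosure be equally predictive. They proved that an optimal classifier cannot always satisfy all three. They left two matters open: the loss needed to reconcile the properties, and a characterization of compatibility beyond the case in which everyone discloses identical features.

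We let privacy cost be the number of features disclosed, and ask two questions. First, *"how many decisions must change before the three properties hold exactly?"* Second, *"if most applicants can get by with few features, can all of them?"*

**The price of compatibility.** For every task on $d$ binary features, the three properties can be achieved by a randomly chosen rule that misclassifies each individual with the same probability, at most $16/d$. This order is optimal (Theorem 1). The rule withholds only two features, so the second question is the more substantial one.

**From most individuals to all.** What counts as one feature is a design choice: it may be a single transaction or a whole bank statement. We therefore consider tasks that permit minimization however their attributes are bundled. For independent attributes, we show that minimization for most individuals implies minimization for all, with exactly equal counts and with need-to-know (Theorem 2). We cannot simply give the expensive individuals a default decision, because showing that one belongs to that group may itself take nearly every feature.

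**Which tasks permit it.** When no attribute value is rare, there is an all-or-nothing law. If most individuals can withhold even one percent of their features at vanishing loss, then the task is noise stable. If it is noise stable, everyone can withhold all but $d^{1-c}$ features (Theorem 3). It is essential that the individual selects the features. An interviewer who selects them adaptively succeeds only on tasks that are close to functions of boundedly many attributes (Theorem 4). For a majority vote, an interviewer needs $\Omega(d)$ features and our rule needs $O(d^{3/4})$ (Theorem 5).

## 2 Related Work

**Data minimization.** Our three properties come from [1]. Tran and Fioretto [2] study feature sets that settle a model's prediction, which they call pure core feature sets. They observe that individuals need different amounts of disclosure, and they give a sequential selection algorithm. Ganesh et al. [3] treat minimization as an optimization problem. Glazer and Rubinstein [4] design rules for a listener who can check only limited evidence.

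**Short certificates for one label.** Using a construction of Talagrand [5], O'Donnell and Wimmer [6] approximate majority by a formula in disjunctive normal form (DNF) of width $O(\sqrt d)$. Blais and Tan [7] approximate every Boolean function by a DNF of width $c_\varepsilon d$ with $c_\varepsilon<1$. Monotone functions of bounded total influence are close to DNFs of bounded width [8, 9]. A narrow DNF protects accepted individuals, but rejected individuals may still need a linear number of features. Fair privacy needs one rule with short certificates for both labels on every input.

**Average and worst-case certificates.** Smyth [10] showed that approximate certificates of size $k$ for both labels yield an approximating decision tree of depth $O(k^2)$, with constants depending on the errors. This gives no savings once $k\ge\sqrt d$, a range that includes majority. Theorem 2 applies in that range, where decision trees cannot work in general. See [11] for a study of average certificate size.

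**Noise stability.** Benjamini, Kalai and Schramm [12] introduced noise stability and noise sensitivity. They, and Schramm and Steif [13], showed that algorithms unlikely to read any given bit compute noise-sensitive functions. Theorem 4 is in that spirit, and Theorem 3 shows that certificates behave very differently.

**Techniques.** Altering a function near a covering code is in the spirit of [7]. Lemma 2 uses sampled best responses, as in approximation schemes for dense problems [14] and hypergraph regularization by sampling [15]. Lemma 4 is a probability amplifier in the tradition of [16, 17, 18], and its single gate is an efficient substitute for Talagrand's DNF. Lemma 1 uses a four-variable function of Ambainis [19].

## 3 Formulation and Setting

An individual is a vector $x=(x_1,\dots,x_d)$ in a product $\mathcal X$ of finite sets, each with at least two elements. A *task* consists of a labeling $f:\mathcal X\to\{\pm1\}$ and a random individual $X$ with full support. A *rule* is a function $g:\mathcal X\to\{\pm1\}$, and its *error* is
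$$\operatorname{err}(g)=\Pr[g(X)\ne f(X)].$$
If true labels are noisy, take $f$ to be the Bayes classifier. Then $g$ loses at most $\operatorname{err}(g)$ in accuracy. A *random rule* is drawn once and then applied to everyone.

### 3.1 Certificates

A set $S$ of features *certifies* a function $h$ at $x$ if $h(x')=h(x)$ whenever $x'_S=x_S$. A certificate is *minimal* if no proper subset is a certificate. Let $C(h)$ be the least $k$ such that every $x$ has a certificate of size at most $k$. A rule has *$b$-width* at most $k$ if this holds for every $x$ that it labels $b$.

### 3.2 Attributes and Features

In Lemma 1(b) and Theorems 2–4, a task is defined on $n$ independent *attributes*, each taking finitely many values and at least two. A *bundling* partitions the attributes into $d$ nonempty sets, which serve as the features.

Write $f=\sum_{T\subseteq[n]}f^{=T}$ for the orthogonal decomposition over attributes [20, Section 8.3], and set
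$$f^{\le r}=\sum_{|T|\le r}f^{=T},\qquad W^{>r}(f)=\sum_{|T|>r}\|f^{=T}\|_2^2 .$$
The operator $\mathbb E_a$ averages over feature $a$. It deletes exactly the components whose set $T$ meets that feature.

A class of tasks is *noise stable* if $\sup_f W^{>r}(f)\to0$ as $r\to\infty$. Equivalently, resampling a small random fraction of the attributes rarely changes the label. Linear and bounded-degree polynomial threshold functions of uniform bits are examples [21].

A function has *degree* at most $r$ if it is a sum of functions of at most $r$ attributes each. We use the following hypercontractive inequality [20, Theorem 10.21]. If every attribute value has probability at least $\lambda$ and $p$ has degree at most $r$, then
$$\|p\|_q\le (q/\lambda)^{r/2}\|p\|_2\qquad(q>2).\tag{1}$$

## 4 Desired Properties

### 4.1 Fair Rules

A rule $g$ is **fair with count $k$** if every $x\in\mathcal X$ has a minimal certificate $S_x$ of size exactly $k$.

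To connect this with [1], consider the dataset $\{(x,g(x)):x\in\mathcal X\}$. Its optimal classifier has accuracy $1$ given $x_S$ exactly when $S$ certifies $g$ at $x$. Using the sets $S_x$, that classifier satisfies:

- **Fair accuracy:** every individual's accuracy is $1$.
- **Need-to-know:** every proper subset of $S_x$ gives lower accuracy.
- **Fair privacy**, in the Feature Count sense: $|S_x|=k$ for all $x$.

Thus $\operatorname{err}(g)$ is the fraction of labels changed to make the three properties hold. We insist on certificates because weaker evidence can be cherry-picked. Under majority, almost everyone holds $O(\sqrt d)$ features that appear to make acceptance 99% likely, and others that do the same for rejection.

The next lemma reduces fairness to a worst-case bound on certificates. It is proved in Appendix A.1.

**Lemma 1.** *Let $j\ge1$ be an integer and let $g_0$ be a rule with $C(g_0)\le4j$.*

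*(a) If $g_0$ ignores $54j$ features, there is a random fair rule $g$ with count $20j$ such that $\Pr[g(x)\ne g_0(x)]\le e^{-j/18}$ for every $x$.*

*(b) If the attributes are independent and $54j\le d$, then for every $r$ there is a fair rule with count $20j$ and error at most*
$$\operatorname{err}(g_0)+W^{>r}(f)+54rj/d+e^{-j/18}.$$

### 4.2 Minimizable Tasks

Fix a class of tasks. A statement holds *for all large bundlings* if there is a $d_0$ such that it holds for every task in the class and every bundling into $d\ge d_0$ features.

The class is **$\kappa$-minimizable** if, for every $\varepsilon>0$ and all large bundlings, each label $b$ has a rule $g_b$ with error at most $\varepsilon$ and $b$-width at most $\kappa d$. It is **minimizable** if this holds for every $\kappa>0$.

This definition demands no fairness, and it even allows different rules for the two labels. It holds whenever an accurate rule $g$ gives short certificates to most individuals: let $g_b$ equal $b$ exactly where $g=b$ has a short certificate.

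The class is **fairly minimizable** if, for every $\varepsilon>0$ and all large bundlings, there is a fair rule with error at most $\varepsilon$ and count at most $\varepsilon d$.

## 5 The Price of Fairness

### 5.1 Presenting the Compatibility

We begin with arbitrary tasks and make no independence assumption.

**Theorem 1.** *Let $d\ge4$. For every $f:\{0,1\}^d\to\{\pm1\}$ there is a random fair rule $g$ with count $d-2$ such that $\Pr[g(x)\neq f(x)]$ is the same for all $x$ and is at most $16/d$. For some $f$, every fair rule has error at least $1/(4(d+1))$ under the uniform distribution.*

**Proof.** We first label the points of $\{0,1\}^4$ other than $0000$. Say that $y$ has a *descent* at $i\in\mathbb Z_4$ if $(y_i,y_{i+1})=(1,0)$. Every nonconstant $y$ has a descent. Descents cannot be adjacent, so they all have the same parity. Put $\gamma(y)=(-1)^i$ for any descent $i$, and put $\gamma(1111)=1$. Three facts follow.

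1. Every $y\ne0000$ lies in a two-dimensional face that avoids $0000$ and on which $\gamma$ is constant. To get it, fix the two coordinates of a descent, or fix $y_2=y_4=1$ if $y=1111$.
2. Apart from $0000$, the face $y_1=y_3=0$ has label $+1$ and the face $y_2=y_4=0$ has label $-1$.
3. Every three-dimensional face contains both labels. Indeed, if $y_i$ is fixed, descents at $i+1$ and at $i+2$ both occur in the face.

**The rule.** Let $q$ be the largest power of two with $4(q-1)\le d$, so that $q>d/8$. Choose four disjoint blocks of $q-1$ features, and index each block by the nonzero elements of $\mathbb F_q$. The *syndrome* of a block is the sum of the indices at which $x$ equals one.

Draw $\theta_1,\dots,\theta_4\in\mathbb F_q$ and a sign $\zeta$ independently and uniformly. Let $y_i(x)=1$ if block $i$ has syndrome $\theta_i$, and let $y_i(x)=0$ otherwise. At every $x$, some single flip in block $i$ toggles $y_i$. With $\chi(z)=(-1)^{\sum_i z_i}$, define
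$$g(x)=\begin{cases}f(x)&\text{if }y(x)=0000,\\ \zeta\,\gamma(y(x))\,\chi(y(x))\,\chi(x)&\text{otherwise.}\end{cases}$$
Every $x$ is misclassified with probability exactly $\frac12\bigl(1-(1-1/q)^4\bigr)\le16/d$.

**Certificates.** If $y(x)\ne0000$, take the face from fact 1. Otherwise, take the face from fact 2 whose label is $\zeta\chi(x)f(x)$. For each of its two free coordinates $i$, choose a feature whose flip toggles $y_i$. These two features span a square through $x$. The square maps bijectively onto the face, and $\chi(y(\cdot))\chi(\cdot)$ is constant on it. Hence $g$ is constant on it, and the other $d-2$ features form a certificate.

**Minimality.** Free a third feature. If it toggles $y_i$ for a third block $i$, fact 3 shows that $g$ is not constant on the resulting cube.

In every other case, the cube has an edge whose endpoints have the same value $y\ne0000$, and $g$ changes sign along such an edge. This is clear if the feature lies outside the two blocks already used. If it lies in one of them, the two free features of that block produce four distinct syndromes. At most one of these equals $\theta_i$, so some edge has $y_i=0$ at both ends. Take this edge with the other used block in state $1$.

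**Lower bound.** Let $f(x)=\chi(x)(-1)^{x_1x_2}$. A fair rule with count $d$ changes sign along every edge. It therefore equals $\pm\chi$ and has error at least $1/4$.

If the count is smaller, every point has a neighbor with the same decision. But $f$ changes sign along all edges at each of the $2^{d-2}$ points with $x_1=x_2=0$. Each such point is therefore misclassified or adjacent to a misclassified point, and one misclassified point accounts for at most $d+1$ of them. $\square$

Little more can be withheld in general. If everyone withholds $t$ features and $f=\chi$, at least $t2^{d-1}$ edges have a misclassified endpoint, so the error under the uniform distribution is at least $t/(2d)$. Substantial minimization at vanishing loss must come from the task.

### 5.2 From Most Individuals to All

Our main theorem says that the fairness requirements add no further obstacle.

**Theorem 2.** *A class of tasks with independent attributes is fairly minimizable if and only if it is minimizable.*

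The proof, in Appendix A.2, uses minimizability at two scales. At a coarse scale there are boundedly many features, and rejection can be described by tests that each inspect a small part of the data. We show that these tests can be rebuilt from boundedly many evaluations of $f$ itself. Each evaluation is on a hybrid of the applicant's data and public random data.

At a fine scale, each of those evaluations usually has a very short certificate. The rule accepts when every test can be passed using such certificates. An accepted applicant presents them. A rejected applicant discloses the whole part on which one test fails, and this also establishes that no suitable certificates exist there. So both outcomes are cheap on every input.

### 5.3 Formal Specification

We now identify the minimizable classes when no attribute value is rare.

**Theorem 3.** *Consider a class of tasks with independent attributes, in which every attribute value has probability at least a fixed $\lambda>0$. The following are equivalent.*

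*(a) The class is $\kappa$-minimizable for some $\kappa<1$.*

*(b) The class is noise stable.*

*(c) For every $\varepsilon>0$ there is a $c>0$ such that, for all large bundlings, some fair rule has error at most $\varepsilon$ and count at most $d^{1-c}$.*

Appendix A.3 contains the proof.

The assumption on $\lambda$ cannot be dropped. Let $f$ be the OR of $d\ge2$ bits, each equal to one with probability $1/d$. These tasks are noise stable, since $\sum_T|T|\,\|f^{=T}\|_2^2\le4$. A rule with error $\varepsilon<1/4$ rejects the zero vector and accepts all but at most $e\varepsilon d$ unit vectors. The zero vector then needs at least $(1-e\varepsilon)d$ features.

So far, individuals select their features knowing all of their own data. In an *interview*, the system instead chooses each question from the earlier answers. That is, an interview is a decision tree over the features.

**Theorem 4.** *Under the assumptions of Theorem 3, the following are equivalent.*

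*(a) For every $\varepsilon>0$ and all large bundlings, some interview with at most $\varepsilon d$ questions has error at most $\varepsilon$.*

*(b) For every $\varepsilon>0$ there is an $m$ such that each task has a rule with error at most $\varepsilon$ that depends on at most $m$ attributes.*

Appendix A.4 contains the proof. At this level of precision, adaptive interviews serve the same classes as fixed questionnaires.

## 6 The Price in Linear Models

### 6.1 An Efficient Rule

For additive scores we obtain a guarantee for each individual, with no assumption on the population.

**Theorem 5.** *Let $s(x)=\theta+\sum_iu_i(x_i)$, where $|u_i|\le w_i$ and $\sum_iw_i^2\le1$. Fix $\Delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. For $d\ge d_0(\Delta,\varepsilon)$ there is a random fair rule $g$ with count*
$$O\bigl(d^{3/4}\Delta^{-3/2}\log(1/\varepsilon)\bigr)$$
*such that $\Pr[g(x)\ne\operatorname{sign}s(x)]\le\varepsilon$ whenever $|s(x)|\ge\Delta$. The rule is given by a polynomial-size circuit, from which the decision and the disclosed set can be computed in polynomial time.*

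Appendix A.5 contains the proof. The rule composes two amplifiers. For $t$ of order $d^{1/4}$, the first certifies acceptance with $t$ inputs and rejection with $t^2$ inputs. The second has the opposite costs. Together they cost $t^3$ for either outcome.

### 6.2 The Case of Majority

For the majority of $d$ uniform signs, take $u_i=x_i/\sqrt d$. Since $\Pr[|s(X)|<\Delta]=O(\Delta)+o(1)$, any fixed error is achievable with count $O(d^{3/4})$.

Conversely, suppose that $g$ has error at most $1/16$. The Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\Bigl[g(X)\sum_iX_i\Bigr]\ge\sqrt{d/2}-\sqrt d/2\ge\sqrt d/5 .$$
The left side is at most the expected number of features whose flip changes $g$, and hence at most $C(g)$. For an interview with $D$ questions it is at most $\sqrt D$ [22]. So fair rules need $\Omega(\sqrt d)$ features, and interviews need $\Omega(d)$.

## 7 Discussion and Concluding Remarks

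Under Feature Count, the incompatibility of [1] on binary features can be removed at a price of order $1/d$. For independent attributes, minimization that is robust to bundling can always be shared equally. Several limits of these results suggest further work.

First, the three properties hold for the decisions of the published rule, over all possible feature vectors. The features used by Lemma 1 to equalize the count are necessary for that rule, although they matter little to the task. An audit of need-to-know should therefore examine the rule as well as the disclosures. The choice of disclosed set can also leak up to $\log_2\binom dk$ bits, which Feature Count does not measure.

Second, Theorem 2 uses independence and two scales of bundling. We do not know whether average disclosure $o(d)$ implies worst-case disclosure $o(d)$, at vanishing loss, for one fixed set of independent features.

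Finally, we have not determined the best exponents. For majority, the best count lies between the orders $d^{1/2}$ and $d^{3/4}$.

## A Proofs

### A.1 Lemma 1

**(a)** Take six features and map each of them onto $\{\pm1\}$, obtaining signs $z_1,\dots,z_6$. Put $(y_1,y_2,y_3,y_4)=(z_1z_2,\,z_3,\,z_4z_5,\,z_6)$ and
$$\varphi=y_1\frac{y_2-y_4}2+y_3\frac{y_2+y_4}2=y_2\frac{y_1+y_3}2+y_4\frac{y_3-y_1}2 .$$
Then $\varphi\in\{\pm1\}$. At every point, the first formula lets us omit one of $y_1,y_3$, giving a certificate of four features. The second lets us omit one of $y_2,y_4$, giving a certificate of five.

Both certificates are minimal, because no two of the $y_i$ determine $\varphi$. If the two free variables are cyclically adjacent, their product has a nonzero coefficient. Otherwise, one of the formulas shows that one of them has coefficient $\pm1$.

Place $9j-1$ copies of $\varphi$ on disjoint features that $g_0$ ignores. Multiply each by an independent uniform sign, and call the results $\varphi_i$. Define
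$$g=\operatorname{sign}\Bigl(j\,g_0+\sum_i\varphi_i\Bigr).$$
This is a weighted vote of total weight $10j-1$, whose voters use disjoint features. Hence a set certifies the value $b$ exactly when the voters that it forces to equal $b$ have weight at least $5j$.

Let $g(x)=b$. There are two cases.

- If $g_0(x)=b$, at least $4j$ copies equal $b$. Take a minimal certificate of $g_0$, of size $c\le4j$. Add certificates of size four for $c$ of those copies and of size five for $4j-c$ others.
- If $g_0(x)=-b$, at least $5j$ copies equal $b$. Take certificates of size four for $5j$ of them.

In both cases the set has size $20j$ and forces weight exactly $5j$ to equal $b$. Deleting any feature frees one of these voters, so the certificate is minimal.

Finally, $g(x)\ne g_0(x)$ requires at least $5j$ of $9j-1$ independent uniform signs to equal $-g_0(x)$. By Hoeffding's inequality, this has probability at most $\exp(-2(j/2)^2/(9j))=e^{-j/18}$.

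**(b)** Choose a uniformly random set $Z$ of $54j$ features and an independent copy $Y$ of $X$. Let $x'$ be $x$ with its features in $Z$ replaced by $Y_Z$. The rule $x\mapsto g_0(x')$ ignores $Z$ and still has certificates of size at most $4j$. Moreover, $X'$ has the law of $X$, and
$$\Pr[f(X')\ne f(X)]=\frac12\sum_T\Pr[T\text{ meets }Z]\,\|f^{=T}\|_2^2\le W^{>r}(f)+\frac{54rj}d .$$
Apply (a) to this rule, and fix random choices whose error is at most the average. $\square$

### A.2 Theorem 2

We need two lemmas. In the first, $X=(X_1,\dots,X_M)$ has independent coordinates.

A *probe* is a random map $\pi:\mathcal X\to\mathcal X$ that keeps a fixed set of coordinates and overwrites the others with a sample from their joint distribution. The sample is independent of $X$, so $\pi(X)$ has the law of $X$. Different probes may share samples. A probe is *inside* $J$ if it keeps only coordinates in $J$.

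**Lemma 2.** *For all $M$ and $\delta>0$ there is a $Q\ge1$ with the following property. Let $s\le M$, and for each $s$-set $J\subseteq[M]$ let $a_J$ be a $\pm1$-valued function of $x_J$. Then there are at most $Q$ probes and random $\pm1$-valued functions $\tilde a_J$ such that*
$$\mathbb E\operatorname{err}\bigl(\min_J\tilde a_J\bigr)\le\operatorname{err}\bigl(\min_Ja_J\bigr)+\delta .$$
*For each outcome of the randomness, $\tilde a_J(x)$ is determined by the values $f(\pi(x))$ for the probes inside $J$.*

**Proof.** A *scheme of level $\ell$* consists of:

- a list of probes;
- for each $\ell$-set $I$, an *advice function* $\alpha_I(x_I)$ with values in a finite set $V$;
- for each $s$-set $J$, a map that computes $\tilde a_J(x)$ from the values $f(\pi(x))$ for probes inside $J$ and the values $\alpha_I(x_I)$ for $I\subseteq J$.

Its error is that of $\min_J\tilde a_J$. The given functions form a scheme of level $s$ with no probes. At level $0$ the advice is a constant, which gives the form required by the lemma.

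It therefore suffices to lower the level by one while increasing the expected error by at most $\delta/M$. The new numbers of probes and of advice values must be bounded in terms of the old numbers, $M$ and $\delta$.

Condition on a scheme of level $\ell\ge1$, and update its advice functions one at a time. When treating $I$, let $\operatorname{loss}(x,v)\in\{0,1\}$ indicate that the current scheme errs at $x$ if $\alpha_I(x_I)$ is replaced by $v$. Draw fresh independent copies $Y^1,\dots,Y^N$ of $X$. Let $x^t$ agree with $x$ on $I$ and with $Y^t$ elsewhere. Redefine
$$\alpha_I(x_I)=\operatorname*{arg\,min}_{v\in V}\ \frac1N\sum_{t=1}^N\operatorname{loss}(x^t,v),$$
breaking ties in a fixed order.

For fixed $x_I$ and $v$, independence shows that this average has mean $\mathbb E[\operatorname{loss}(X,v)\mid X_I=x_I]$. Its expected absolute deviation is at most $1/(2\sqrt N)$. The minimizer is worse than the previous advice by at most twice the largest of the $|V|$ deviations. So the update increases the expected error by at most $|V|/\sqrt N$. Choose $N$ with $2^M|V|/\sqrt N\le\delta/M$.

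The new value $\alpha_I(x_I)$ is determined by two kinds of data.

1. The values $f(x^t)$ and $f(\pi(x^t))$, where $\pi$ ranges over the old probes. The maps $x\mapsto x^t$ and $x\mapsto\pi(x^t)$ are probes inside $I$, because $Y^t$ is fresh.
2. The values at $x^t$ of the other current advice functions $\alpha_{I'}$. Each depends only on $x_{I\cap I'}$, and $I\cap I'$ is a proper subset of $I$.

After all the updates, add the maps of the first kind to the list of probes. Record each function of the second kind as a component of a new advice function, attached to an $(\ell-1)$-subset of $I$ that contains $I\cap I'$.

Substitution expresses the updated scheme as a scheme of level $\ell-1$. If there were $q$ probes, there are now at most $q+2^MN(q+1)$. There are at most $|V|^{4^MN}$ advice values. $\square$

**Lemma 3.** *A class that is $\kappa$-minimizable for some $\kappa<1$ is noise stable.*

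**Proof.** Fix $\varepsilon\in(0,1/2)$ and the corresponding integer $d_0\ge1$. Put $R=\lceil1/\varepsilon\rceil$ and $r=d_0R^{2R}$. A task with $n\le r$ attributes has $W^{>r}(f)=0$, so assume that $n>r$.

For $d=d_0R^{2i-1}$ with $i=1,\dots,R$, the intervals $(d/R,dR]$ are disjoint. Choose one whose degrees carry squared norm at most $1/R$, and put $p=f^{\le d/R}$.

Bundle the attributes uniformly at random into $d$ features of nearly equal size, and pick a uniform feature $a$. A set $T$ with $|T|\le d/R$ meets $a$ with probability at most $1/R$. A set with $|T|>dR$ misses $a$ with probability at most $(1-\frac1{2d})^{dR}\le e^{-R/2}\le1/R$. Hence some bundling satisfies
$$\frac1d\sum_a\|\mathbb E_af-p\|_2^2\le\frac2R\le2\varepsilon .$$
Take the rules $g_+$ and $g_-$ for this bundling. Since $\|g_b-f\|_2^2\le4\varepsilon$, the triangle inequality gives
$$\frac1d\sum_a\|\mathbb E_ag_b-p\|_2^2\le12\varepsilon .$$

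If $g_b(x)=b$, then $\mathbb E_ag_b(x)=b$ for every $a$ outside a certificate. This covers at least a fraction $1-\kappa$ of the features, so
$$\mathbb E\bigl[\mathbf 1_{g_b=b}\,(b-p)^2\bigr]\le\frac{12\varepsilon}{1-\kappa}.$$
The event $G=\{g_+=g_-=f\}$ has probability at least $1-2\varepsilon$. Summing the last bound over $b$, we get
$$\|p\|_2\ge\|\mathbf 1_Gf\|_2-\|\mathbf 1_G(f-p)\|_2\ge\sqrt{1-2\varepsilon}-\sqrt{24\varepsilon/(1-\kappa)} .$$
Thus $W^{>r}(f)\le1-\|p\|_2^2$ tends to zero with $\varepsilon$, uniformly over the class. $\square$

**Proof of Theorem 2.** Both widths of a fair rule are at most its count, so fair minimizability implies minimizability. For the converse, fix $\delta\in(0,1)$.

*The coarse scale.* Choose $M\ge1/\delta$ so large that every bundling into $M$ features has a rule $g_-$ with error at most $\delta$ and $(-1)$-width at most $s=\lfloor\delta M\rfloor$.

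Given a bundling into $d\ge M$ features, merge them into $M$ nonempty groups of at most $2d/M$ features each. Take $g_-$ for this coarser bundling. For each set $J$ of $s$ groups, let $a_J(x)=-1$ if $x_J$ forces $g_-=-1$, and let $a_J(x)=1$ otherwise. Then $g_-=\min_Ja_J$. Lemma 2 supplies at most $Q=Q(M,\delta)$ probes and functions $\tilde a_J$ whose minimum has expected error at most $2\delta$.

*The fine scale.* Put $\delta'=\delta/(2Q)$, which depends on neither $d$ nor the task. For large $d$, the original bundling has rules $h_+$ and $h_-$ such that $h_b$ has error at most $\delta'$ and $b$-width at most $\delta'd$.

Say that $J$ *passes* at $x$ if the probes inside $J$ can be given labels $v_\pi\in\{\pm1\}$ such that

- $h_{v_\pi}(\pi(x))=v_\pi$ for each of these probes, and
- the map defining $\tilde a_J$ outputs $+1$ on these labels.

Let $g_0(x)=+1$ if every $J$ passes, and let $g_0(x)=-1$ otherwise.

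*Error.* Each $\pi(X)$ has the law of $X$. So, except with probability $2Q\delta'=\delta$, both $h_+$ and $h_-$ agree with $f$ at all the points $\pi(X)$. In that event the only admissible labels are the true ones, and $g_0(X)=\min_J\tilde a_J(X)$. We can therefore fix the randomness so that $\operatorname{err}(g_0)\le3\delta$.

*Certificates.* Whether $J$ passes depends only on $x_J$. A rejection is thus certified by the features of one failing $J$, of which there are at most $2\delta d$.

An acceptance follows from at most $2Q$ statements of the form $h_v(\pi(x))=v$. Each is certified by at most $\delta'd$ features of $x$, since the overwritten features are constants. Their union has size at most $\delta d$. Hence $C(g_0)\le2\delta d$.

*Equal counts.* Given $\varepsilon>0$, use Lemma 3 to choose $r$ with $W^{>r}(f)\le\varepsilon/2$ throughout the class. Apply Lemma 1(b) with $j=\lceil\delta d/2\rceil$. We obtain a fair rule with count $20j$ and error at most
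$$3\delta+\varepsilon/2+54rj/d+e^{-j/18}.$$
Take $\delta$ small and then $d$ large. Then $54j\le d$, the error is at most $\varepsilon$, and the count is at most $\varepsilon d$. $\square$

### A.3 Theorem 3

We first certify sums, and then polynomials.

**Lemma 4.** *Let $h=\sum_ah_a$, where $|h_a|\le b_a$ and $C(h_a)\le K$. Let $b>0$ satisfy $b\ge\sum_ab_a$, and let $L\ge1$.*

*(a) For $\theta\in\mathbb R$ and $\varepsilon\in(0,1/2]$ there is a random rule $G$ with $C(G)=O(KL^{3/2}\log(1/\varepsilon))$ such that*
$$\Pr[G(x)\ne\operatorname{sign}(h(x)-\theta)]\le\varepsilon\quad\text{whenever }|h(x)-\theta|\ge b/L.$$
*It is a monotone circuit of size $\operatorname{poly}(L,\log(1/\varepsilon))$ in tests of the form $h_a\ge\tau$.*

*(b) There is a random real-valued function $H$ with $C(H)=O(KL^{8/5})$ and $\mathbb E|H(x)-h(x)|\le b/L$ for every $x$.*

*The certificate bounds hold for every outcome of the randomness.*

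**Proof of (a).** Call $x$ *low* if $h(x)\le\theta-b/L$ and *high* if $h(x)\ge\theta+b/L$. If either kind is absent, a constant rule works, so assume that both occur.

A random function $\xi:\mathcal X\to\{0,1\}$ has *gap* $\eta$ if, for some $\alpha\in[0,1]$, the probability that $\xi(x)=1$ is at most $\alpha$ for low $x$ and at least $\alpha+\eta$ for high $x$. It has *costs* $(K_0,K_1)$ if each value $v$ can always be certified by at most $K_v$ features.

Enlarge the $b_a$ so that they sum to $b$. Pick $a$ with probability $b_a/b$, and pick $\tau$ uniformly in $[-b_a,b_a]$. The test $h_a(x)\ge\tau$ succeeds with probability $\frac12+\frac{h(x)}{2b}$. It therefore has gap $1/L$ and costs $(K,K)$.

*Claim.* There is an absolute constant $c\in(0,1]$ with the following property. Let $t\ge64$ be a multiple of $8$. From gap $\eta\le1/t$ and costs $(K_0,K_1)$, one can obtain gap $ct\eta$ and costs $(t^2K_0,\,tK_1)$.

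To prove the claim, form a pool of $m=t^2$ independent entries. With probability $1/2$, an entry is a fresh copy of $\xi$. Otherwise it is a constant, equal to one with probability $1-\alpha$. An entry then equals one with probability at most $1/2$ on low inputs and at least $1/2+\eta/2$ on high inputs.

Build a network with layers $0,\dots,t$, each of $t^5$ nodes. All nodes in layer $0$ are active. Every other node independently picks two uniform pairs, each consisting of a node in the previous layer and a pool entry. It is active if, in at least one pair, the node is active and the entry equals one. The output is the OR of $t/8$ independent uniform nodes in layer $t$.

An output of one is certified by the at most $t$ entries along a path. By monotonicity, an output of zero is certified by the zero entries of the pool. This gives the claimed costs.

Let $B(q)$ be the probability of output one, given that a fraction $q$ of the pool equals one. It is nondecreasing in $q$. Let $U_\ell$ be the active fraction of layer $\ell$. Given $U_\ell$, the variable $t^5U_{\ell+1}$ is binomial with success probability $\psi(U_\ell)$, where
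$$\psi(u)=2qu-q^2u^2$$
is nondecreasing and concave on $[0,1]$.

For $q=1/2$ we have $1/\psi(u)\ge1/u+1/4$. Jensen's inequality then gives $\mathbb EU_t\le4/t$, so $B(1/2)\le1/2$.

For $q=1/2+16/t$ we have $\psi(16/t)\ge16/t+256/t^2$. If $U_\ell\ge16/t$, Chebyshev's inequality shows that $U_{\ell+1}<16/t$ has probability less than $1/(100t)$. Therefore
$$B(1/2+16/t)\ge0.99(1-e^{-2})>3/4 .$$

Now let $P(\rho)=\mathbb E\,B(\operatorname{Bin}(m,\rho)/m)$ be the probability of output one when each entry equals one with probability $\rho$. Then
$$P'(\rho)=m\sum_{i=0}^{m-1}\Pr[\operatorname{Bin}(m-1,\rho)=i]\,\Bigl(B\bigl(\tfrac{i+1}m\bigr)-B\bigl(\tfrac im\bigr)\Bigr)\ge0 .$$
Let $\rho\in[\frac12,\frac12+\frac1t]$ and $m/2\le i<m/2+16t$. Then $i\le3m/4$, and $i$ is within $17\sqrt m$ of the binomial mean. By Stirling's formula, the binomial probability is at least $c_0/t$ for an absolute constant $c_0\in(0,1]$.

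These terms alone give $P'(\rho)\ge c_0t/4$. Hence $P(\frac12+\frac\eta2)-P(\frac12)\ge c_0t\eta/8$, which proves the claim.

Complementing the input and the output, and exchanging low with high, gives the same gap with costs $(tK_0,\,t^2K_1)$.

Take the least admissible $t\ge\sqrt L$. Start from the test above, which has gap $1/t^2$. Apply the claim and then its complemented version. The gap becomes $c/t$ and then $c^2$, and the final costs are $(t^3K,t^3K)$. By Hoeffding's inequality, thresholding the average of $O(\log(1/\varepsilon))$ independent copies gives $G$. Every step is monotone and has polynomial size.

**Proof of (b).** Bisect $[-b,b]$ for $\ell=\lceil\log_2(4L)\rceil$ steps, and output the midpoint of the last interval. For each possible comparison, use an independent rule from (a) with parameters $4L$ and $1/(4L\ell)$. Certifying the $\ell$ comparisons actually made certifies the output. The cost is $O(KL^{3/2}\log^2(4L))=O(KL^{8/5})$.

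Except with probability $1/(4L)$, every comparison made at distance at least $b/(4L)$ from $h(x)$ is correct. In that event, $h(x)$ stays within $b/(4L)$ of the current interval, and the final error is at most $b/(2L)$. The error never exceeds $2b$, so its mean is at most $b/L$. $\square$

**Lemma 5.** *Suppose that every attribute value has probability at least $\lambda$. For every bundling into $d$ features, every $p$ of degree at most $r$ and every $\varepsilon\in(0,1]$, there is a function $H$ with*
$$\|H-p\|_1\le\varepsilon\|p\|_2,\qquad C(H)\le A_r\,\varepsilon^{-2}d^{\,1-12^{-r}},$$
*where $A_r\ge1$ depends only on $r$ and $\lambda$.*

**Proof.** For $r=0$, take $H=p$. For the inductive step, normalize $\|p\|_2=1$ and put $c=12^{-(r-1)}$. If $\varepsilon d^{c/2}<1$, then $d<\varepsilon^{-2}d^{1-c}$, and $H=p$ works. Otherwise set
$$M=\lceil\varepsilon d^{c/2}\rceil\le\min(d,\,2\varepsilon d^{c/2}),\qquad\eta=\frac{\varepsilon}{3\sqrt M}.$$

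Split the features into $M$ ordered groups, each of size at most $2d/M$. Let $p_a$ be the sum of the components $p^{=T}$ for which $a$ is the last group meeting $T$, and let $\sigma_a=\|p_a\|_2$. Then $p=\mathbb Ep+\sum_ap_a$. By orthogonality, $\sum_a\sigma_a^2\le1$, so $\sum_a\sigma_a\le\sqrt M$.

Once the values in group $a$ are fixed, $p_a$ has degree at most $r-1$. Apply the induction hypothesis, with accuracy $\eta$, separately for each such assignment. This defines a function $H_a$, and Jensen's inequality gives $\|H_a-p_a\|_1\le\eta\sigma_a$. To certify $H_a$, disclose group $a$ and a certificate for the corresponding approximator. Thus
$$C(H_a)\le\frac{2d}M+9A_{r-1}M\varepsilon^{-2}d^{1-c}\le(2+36A_{r-1})\frac dM .$$

Put $\beta=(25/\lambda)^{r/2}$ and $\Lambda=\beta^{25/24}\eta^{-1/24}$. Let $h_a$ be $H_a$ clipped to $[-\Lambda\sigma_a,\Lambda\sigma_a]$. Clipping does not enlarge certificates. If $\sigma_a>0$, then (1) gives
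$$\mathbb E\bigl(|p_a|-\Lambda\sigma_a\bigr)_+\le\frac{\mathbb E|p_a|^{25}}{(\Lambda\sigma_a)^{24}}\le\eta\sigma_a .$$
Since clipping is $1$-Lipschitz, $\|h_a-p_a\|_1\le2\eta\sigma_a$. This is also true when $\sigma_a=0$. These errors sum to at most $2\varepsilon/3$.

Apply Lemma 4(b) to $\sum_ah_a$ with $b=\Lambda\sqrt M$ and $L=\Lambda/\eta=(\beta/\eta)^{25/24}$. Fix its randomness so that its $L^1$ error is at most $b/L=\varepsilon/3$, and add the constant $\mathbb Ep$. The resulting function $H$ satisfies $\|H-p\|_1\le\varepsilon$. With constants depending on $r$ and $\lambda$,
$$C(H)=O\bigl(\eta^{-5/3}d/M\bigr)=O\bigl(\varepsilon^{-5/3}M^{-1/6}d\bigr)=O\bigl(\varepsilon^{-11/6}d^{1-c/12}\bigr).\qquad\square$$

**Proof of Theorem 3.** Clearly (c) implies (a), and Lemma 3 shows that (a) implies (b).

Assume (b), and let $\varepsilon\in(0,1)$. Choose $r\ge1$ with $W^{>r}(f)\le\varepsilon/10$ throughout the class. Apply Lemma 5 to $p=f^{\le r}$ with accuracy $\varepsilon/10$, and let $g_0=\operatorname{sign}H$, with $\operatorname{sign}0=1$. By Markov's inequality,
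$$\operatorname{err}(g_0)\le\Pr\bigl[|f-p|\ge\tfrac12\bigr]+\Pr\bigl[|H-p|\ge\tfrac12\bigr]\le\frac{6\varepsilon}{10}.$$
Apply Lemma 1(b) with $j=\lceil100A_r\varepsilon^{-2}d^{1-12^{-r}}\rceil$. This adds $\varepsilon/10+o(1)$ to the error as $d\to\infty$, uniformly over the class. So (c) holds with $c=12^{-r}/2$. $\square$

### A.4 Theorem 4

If (b) holds, ask for the at most $m$ features that contain the relevant attributes. This gives (a).

Assume (a). The questions asked in an interview form a certificate, so the class is noise stable by Lemma 3. Fix $\eta>0$ and choose $r\ge1$ with $W^{>r}(f)\le\eta^2$ throughout the class. Put $\beta=(4/\lambda)^{r/2}$, and choose $\delta>0$ with
$$2\sqrt\delta+\bigl(3r\beta^2\sqrt\delta\bigr)^{1/2}\le\eta .$$
Fix $d\ge2$ large enough for (a) with parameter $\delta$. We show that every task has a rule on at most $2d$ attributes with error at most $4\eta^2$. We may assume that $n\ge2d$.

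Let $p=f^{\le r}$, and give attribute $i$ the weight $\sum_{T\ni i}\|p^{=T}\|_2^2$. These weights sum to at most $r$. Bundle the $d$ heaviest attributes into one feature $x_0$. Every remaining attribute has weight at most $r/d$.

Form $d-1$ further features by giving each one attribute and then always adding to the lightest. Each has total weight at most $r/(d-1)+r/d\le3r/d$. For these features, $D_a=p-\mathbb E_ap$ therefore satisfies $\|D_a\|_2^2\le3r/d$.

Take an interview with at most $\delta d$ questions and error at most $\delta$, and let it ask for $x_0$ first. Let $\mathcal T$ be its final transcript, and let $\rho_a$ be the probability that it asks for feature $a\ne0$. Then $\sum_a\rho_a\le\delta d$.

The conditional expectations of $p$ along the interview form a martingale. When feature $a$ is requested after transcript $\tau$, the increment is $\mathbb E[D_a\mid\tau,x_a]$. Orthogonality of increments, Jensen's inequality, Cauchy–Schwarz and (1) give
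$$\bigl\|\mathbb E[p\mid\mathcal T]-\mathbb E[p\mid x_0]\bigr\|_2^2\le\sum_{a\ne0}\mathbb E\bigl[\mathbf 1_{a\text{ asked}}D_a^2\bigr]\le\sum_{a\ne0}\sqrt{\rho_a}\,\|D_a\|_4^2\le3r\beta^2\sqrt\delta .$$

The decision is a function of $\mathcal T$, so $\|f-\mathbb E[f\mid\mathcal T]\|_2\le2\sqrt\delta$. Also $\|\mathbb E[f-p\mid\mathcal T]\|_2\le\eta$. Together these bounds give $\|f-\mathbb E[p\mid x_0]\|_2\le2\eta$. The sign of $\mathbb E[p\mid x_0]$ thus has error at most $4\eta^2$, and it depends on at most $d$ attributes. $\square$

### A.5 Theorem 5

Put $L=4\sqrt d/\Delta$. Choose an integer $j=\Theta(L^{3/2}\log(1/\varepsilon))$ such that $4j$ is at least the certificate bound of Lemma 4(a) for $K=1$ and error $\varepsilon/3$. Put $m=54j$. Then $m=o(d)$, so $m\le d/2$ for large $d$.

Choose a uniformly random set $Z$ of $m$ features, and define
$$s'(x)=\theta+\frac d{d-m}\sum_{i\notin Z}u_i(x_i).$$
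For every $x$, this has mean $s(x)$. The variance formula for sampling without replacement bounds its variance by $4(m/d)\sum_iw_i^2\le4m/d$. Hence
$$\Pr\bigl[|s'(x)-s(x)|>\Delta/2\bigr]\le\frac{16m}{d\Delta^2}.$$

Apply Lemma 4(a) to the sum in $s'$, with threshold $-\theta$ and $b=2\sqrt d$, so that $b/L=\Delta/2$. This gives a rule $g_0$ that ignores $Z$ and has $C(g_0)\le4j$. Lemma 1(a) turns it into a fair rule with count $20j$. When $|s(x)|\ge\Delta$ and $d$ is large, the probability of error is at most
$$\frac{16m}{d\Delta^2}+\frac\varepsilon3+e^{-j/18}\le\varepsilon .$$

It remains to compute the disclosed set. The rule $g_0$ has polynomial size and is nondecreasing in each $u_i(x_i)$. To test whether a set is a certificate, give every hidden feature its least favorable value for the decision $g_0(x)$ and evaluate $g_0$ once. Greedy deletion therefore finds a minimal certificate $S$ in polynomial time.

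Consider the least favorable completion of $x_S$. By minimality, the decision there can be reversed by changing any one feature of $S$. Every certificate at that point must contain $S$, so $|S|\le C(g_0)\le4j$. The construction in Appendix A.1 now gives a minimal certificate of $g$ with exactly $20j$ features. $\square$
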